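\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Neg}{neg}

\begin{document}

\title{A counting proof of the limiting laws for spiked Fisher matrices with a divergent number of spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Zeng and Zhu obtained consistency and central limit theorems for the leading eigenvalues of a Fisher matrix with $q=o(n^{1/6})$ unbounded spikes. We give a short proof that counts the negative eigenvalues of one $q\times q$ matrix at nonrandom points. It needs no expansion of a determinant and no limit theorem for Fisher matrices. It allows $q=o(n^{1/2})$, and the spikes may diverge at any rate. It also shows that the Gaussian limits hold if and only if a Lindeberg condition is met. This condition is automatic when the entries have one fixed law, but is missing from the original statement.
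\end{abstract}

\noindent{\bf Keywords:} Central limit theorem, Fisher matrix, Law of inertia, Schur complement, Spiked population model.

\section{Introduction}\label{sec1}

Many procedures of multivariate analysis compare two covariance matrices through the eigenvalues of their ratio. When the dimension is comparable to the sample sizes, the sample eigenvalues are biased, and random matrix theory is used to describe the bias and the fluctuations; see \cite{BS}. A standard example is the test of $\Sigma_1=\Sigma_2$ against the alternative that $\Sigma_1-\Sigma_2$ is nonnegative definite of rank $q$. Under this alternative $\Sigma_2^{-1}\Sigma_1$ has $q$ eigenvalues above one, called spikes.

We use the model of Xie, Zeng and Zhu \cite{XZZ}, in their normalization
\[
\Sigma_2=I_p,\qquad \Sigma_1=\begin{pmatrix}U^\top\Lambda U&0\\0&I_{p-q}\end{pmatrix},\qquad \Lambda=\diag(\lambda_1,\ldots,\lambda_q),
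\]
where $U=(u_1,\ldots,u_q)^\top$ is orthogonal and $\lambda_1\ge\cdots\ge\lambda_q>1$. Let $Y\in\mathbb R^{p\times T}$ and $Z\in\mathbb R^{p\times n}$ have independent standardized entries, and put
\[
S_1=\frac1T\Sigma_1^{1/2}YY^\top\Sigma_1^{1/2},\qquad S_2=\frac1nZZ^\top .
\]
Our subject is the eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ of the Fisher matrix $S_2^{-1}S_1$.

For fixed $q$, their fluctuations were found by Dharmawansa, Johnstone and Onatski \cite{DJO} for Gaussian data and by Wang and Yao \cite{WY} for other distributions. Jiang, Hou, Bai and Li \cite{JHBL} allow general covariance matrices and unbounded spikes, still with $q$ fixed. A divergent number of spikes was treated by Cai, Han and Pan \cite{CHP} for one sample, and in \cite{XZZ} for Fisher matrices. We know of no other proof of the latter results. We reprove all three of them, namely Theorems 2.6, 2.10 and 2.12 of \cite{XZZ}, under weaker conditions on $q$ and on the spikes. The last two need a small correction, and we prove them in every case in which they are true (Remark~\ref{rem:L}).

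The proofs in \cite{WY,XZZ,JHBL} start from the fact that a $q\times q$ Schur complement is singular at $\hat\lambda_i$. Since $\hat\lambda_i$ depends on all the data, each term must be expanded about a nonrandom point, and the errors must be carried through a determinant. We instead decide whether $\hat\lambda_i>x$ for a \emph{nonrandom} $x$, by counting the negative eigenvalues of the Schur complement at $x$. Its entries are then quadratic forms whose coefficients are independent of the variables, and a single variance bound controls all of them. A second saving concerns the centering. The unspiked coordinates affect it only through their number and a term of relative order $1/\lambda_i$. A crude leave-one-out estimate therefore replaces the central limit theorem (CLT) for linear spectral statistics used in \cite{XZZ}.

The individual tools are known. The Schur complement reduction is that of \cite{BY,WY}, and the formula for the centering is from \cite{WY}. Additivity of inertia is due to Haynsworth \cite{Ha}. In finite-rank models, outliers have been located by following a small matrix as its argument varies; see \cite{BGM}, the counting argument of \cite{KY}, and \cite[Section 4.1]{JY}. Our rescaling merges the two normalizations, by $\lambda_i$ and by $\Lambda$, that \cite{XZZ} treats separately. For the CLT for quadratic forms we follow the martingale method of Baik and Silverstein \cite[Appendix]{CDF}. From random matrix theory we import only that sample covariance matrices without spikes have bounded norm and, for aspect ratio below one, bounded inverse.

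Section~\ref{sec2} states the theorems and Section~\ref{sec3} proves them. Four lemmas used there are proved in Section~\ref{sec4}.

\section{Main results}\label{sec2}

\subsection{Notations and assumptions}

Put $m=p-q$, $N=n+T$, $\tilde y=m/n$ and $\tilde c=m/T$. Let $Y_1,Z_1$ consist of the first $q$ rows of $Y,Z$, and $Y_2,Z_2$ of the other $m$ rows. For a symmetric matrix $A$, let $\mu_h(A)$ be its $h$-th largest eigenvalue and $\Neg(A)$ the number of its negative eigenvalues. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ do not depend on $n$.

We study one index $i\le q$. It may depend on $n$, as may $U$, $\Lambda$ and the laws of the entries.

\begin{assumption}\label{A1}
$p/n\to y\in(0,1)$, $p/T\to c\in(0,\infty)$, $q=o(n^{1/2})$ and $\lambda_i\to\infty$.
\end{assumption}

\begin{assumption}\label{A2}
All entries of $Y$ and $Z$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments. The $N$ columns have a common law.
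\end{assumption}

\begin{assumption}\label{A3}
The set $J=\{j:\lambda_j=\lambda_i\}=\{s+1,\ldots,s+r\}$ has a fixed size $r$. There is a constant $C_1>1$ such that $\lambda_j/\lambda_i\notin(1/C_1,C_1)$ for all $j\notin J$.
\end{assumption}

Assumptions 2.1--2.3 of \cite{XZZ} imply the first two. Their Assumptions 2.4 and 2.5 imply the third, since a bounded multiplicity is constant along subsequences. Define
\begin{equation}\label{theta}
\theta_j=\frac{\lambda_j(\lambda_j-1+\tilde c)}{\lambda_j(1-\tilde y)-1},\qquad \delta_j=\frac{\hat\lambda_j-\theta_j}{\theta_j}.
\end{equation}
Remark~\ref{rem:centre} shows that the implicit centering of \cite{XZZ} may be used in place of $\theta_j$.

\subsection{Weak consistency}

The first result needs no separation between the spikes.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1} and \ref{A2}, $\delta_i=O_p(q/\sqrt n)$. In particular,
\[
\frac{\hat\lambda_i}{\lambda_i}=\frac1{1-y}+O\Big(\Big|\frac pn-y\Big|+\frac1{\lambda_i}\Big)+O_p\Big(\frac q{\sqrt n}\Big).
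\]
\end{theorem}

This contains \cite[Theorem 2.6]{XZZ}, where the random error is $\kappa q\,O_p(n^{-1/2}+\lambda_i^{-1})$ with a factor $\kappa\ge q$.

\subsection{Central limit theorem}

Let $U_J$ consist of the rows of $U$ indexed by $J$, and set $\xi=U_JZ_1$ and $\eta=U_JY_1$. The columns $v_1,\ldots,v_N$ of $(\xi,\eta)$ are independent copies of a vector $v=(v^{(1)},\ldots,v^{(r)})^\top$. It has mean zero, identity covariance and, by Lemma~\ref{lem1}, bounded fourth moment. The Lindeberg condition for $|v|^2$ is
\begin{equation}\label{L}
\E\big(|v|^4\,\mathbf 1\{|v|^2>\epsilon\sqrt n\}\big)\to0\quad\text{for every }\epsilon>0.\tag{L}
\end{equation}
We state the case of a simple spike first.

\begin{theorem}\label{th2}
Let Assumptions \ref{A1}--\ref{A3} hold with $r=1$. Put $\nu_i=\E v^4$ and
\[
\sigma_i^2=(y+c)\nu_i-c-\frac{y(1-3y)}{1-y}=(y+c)(\nu_i-1)+\frac{2y^2}{1-y}.
\]
Then $\sqrt p\,\delta_i/\sigma_i\xrightarrow{d}\mathcal N(0,1)$ if and only if \eqref{L} holds.
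\end{theorem}

\begin{remark}\label{rem:L}
Condition \eqref{L} holds for every $U$ if the fourth powers of the entries are uniformly integrable. This covers entries with one fixed law, and entries with bounded moments of some order above four. To see it, split each entry into a bounded centered part and a centered part with uniformly small fourth moment. The first parts contribute to $v$ a vector with bounded sixth moment. The second contribute a vector with small fourth moment, by Lemma~\ref{lem1}. So $|v|^4$ is uniformly integrable.

The assumptions printed in \cite{XZZ} do not imply \eqref{L}. Take $q=\lfloor\log_{32}n\rfloor$ and $\lambda_j=2^{q-j}n$, so that $\lambda_1\sum_j\lambda_j^{-1}\le n^{1/5}$. Let the entries in row $j$ be symmetric, with modulus $32^j$ with probability $32^{-4j}$ and modulus $(1+32^{-2j})^{-1/2}$ otherwise. They have variance $1$ and fourth moment at most $2$, and all the assumptions of \cite{XZZ} hold. Let $i=1$ and let $u_1$ be the $q$-th coordinate vector. The expectation in \eqref{L} then equals $1$ for large $n$, so the stated normal limit fails. Thus \eqref{L} has to be understood in Theorems 2.10 and 2.12 of \cite{XZZ}.
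\end{remark}

For a multiple spike, let $R$ be a symmetric $r\times r$ matrix with centered, jointly Gaussian entries such that
\begin{equation}\label{cov}
\cov(R_{hk},R_{h'k'})=(y+c)\cov\big(v^{(h)}v^{(k)},v^{(h')}v^{(k')}\big)+\frac{y^2}{1-y}\big(\mathbf 1_{h=h',\,k=k'}+\mathbf 1_{h=k',\,k=h'}\big).
\end{equation}
This is the covariance in \cite[Theorem 2.12]{XZZ}, simplified. The entries are called independent there, but the formula allows correlations. The law of $R$ may depend on $n$ through $v$.

\begin{theorem}\label{th3}
Let Assumptions \ref{A1}--\ref{A3} hold. Then \eqref{L} is necessary and sufficient for
\[
\E\varphi\big(\sqrt p\,\delta_{s+1},\ldots,\sqrt p\,\delta_{s+r}\big)-\E\varphi\big(\mu_1(R),\ldots,\mu_r(R)\big)\to0
\]
to hold for all bounded continuous $\varphi$. When the covariances \eqref{cov} converge, this is weak convergence to the eigenvalues of the limiting Gaussian matrix.
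\end{theorem}

\section{Proofs of the theorems}\label{sec3}

We first express the number of sample eigenvalues above $x$ as $\Neg(K)$, where $K$ is a diagonal matrix plus a matrix with entries of order $n^{-1/2}$. The signs of the diagonal give Theorem~\ref{th1}. A further Schur complement isolates the block $J$ and gives Theorem~\ref{th3}, of which Theorem~\ref{th2} is a special case.

Write $\lambda=\lambda_i$ and $\theta=\theta_i$, so that $\lambda/\theta\to1-y$. For a nonrandom $x=\theta(1+t)$ of the same order as $\lambda$, let
\[
V=\Big(\frac{UZ_1}{\sqrt n},\frac{\Lambda^{1/2}UY_1}{\sqrt{xT}}\Big),\qquad W=\Big(\frac{Z_2}{\sqrt n},\frac{Y_2}{\sqrt{xT}}\Big),\qquad I_\pm=\diag(I_n,-I_T).
\]
Conjugation by $\diag(U,I_m)$ turns $S_2-S_1/x$ into $\binom VW I_\pm\binom VW^{\!\top}$. The lower right block of this matrix is $H=WI_\pm W^\top$, and the Schur complement of $H$ is $VQV^\top$, where
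\[
Q=I_\pm-I_\pm W^\top H^{-1}WI_\pm .\qquad\text{Put}\quad a=\frac1n\sum_{k\le n}Q_{kk},\quad b=-\frac1T\sum_{k>n}Q_{kk},\quad\rho=\frac{\lambda b}{xa}.
\]
Note that $Q$ is independent of $V$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\ker Z_2$. If $Z_2$ is not of full rank, let $P$ be a fixed orthogonal projection of rank $n-m$ instead.

In this section $t\to0$. By Lemmas \ref{lem2} and \ref{lem3} there is an event $\Omega$, determined by $(Y_2,Z_2)$ and of probability tending to one, on which $H$ is positive definite and
\begin{equation}\label{input}
\|Q-\diag(P,-I_T)\|=o(1),\qquad a=1-y+o(1),\qquad 1-\rho=t+o_p(|t|+n^{-1/2}).
\end{equation}
We work on $\Omega$. By Lemma~\ref{lem2}, $S_2$ is also positive definite with probability tending to one.

Let $D$ be diagonal with $D_{jj}^2=\lambda/\max(\lambda,\lambda_j)$, and set $K=DVQV^\top D$. Congruence preserves inertia, and the inertia of a symmetric matrix is the sum of those of an invertible principal block and its Schur complement. Hence, when $S_2$ is positive definite,
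\begin{equation}\label{count}
\#\{j:\hat\lambda_j>x\}=\Neg(S_2-S_1/x)=\Neg(K).
\end{equation}
Write $K=\bar K+\Xi$ with $\bar K=\E(K\mid W)$. The columns of $V$ are independent and centered, so $\bar K=D^2(aI_q-b\Lambda/x)$. The choice of $D$ makes the fourth moments of the entries of $DV$ uniformly $O(n^{-2})$, whatever the sizes of the spikes. So $\bar K$ is diagonal, and Lemma~\ref{lem1} gives, for all $j,k\le q$,
\begin{equation}\label{key}
\bar K_{jj}=a\,\frac{\lambda-\rho\lambda_j}{\max(\lambda,\lambda_j)},\qquad \E(\Xi_{jk}^2\mid W)\le\frac{C\|Q\|_F^2}{n^2}\le\frac Cn .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Take any $t_n\to0$ with $t_n\sqrt n/q\to\infty$, and let $t=\pm t_n$. By \eqref{input} and \eqref{key},
\[
a(1-\rho)=(1-y+o_p(1))\,t,\qquad\|\Xi\|\le\|\Xi\|_F=O_p(q/\sqrt n)=o_p(t_n).
\]
The following statements hold with probability tending to one. For $j\ge i$ we have $\bar K_{jj}\ge a(1-\rho)$. So for $t=t_n$ the matrix $K$ is positive definite on the last $q-i+1$ coordinates, and $\Neg(K)<i$. For $j\le i$ we have $\bar K_{jj}\le a(1-\rho)$. So for $t=-t_n$ it is negative definite on the first $i$ coordinates, and $\Neg(K)\ge i$. By \eqref{count}, $-t_n<\delta_i\le t_n$. As $t_n$ was arbitrary, $\delta_i=O_p(q/\sqrt n)$. The second claim follows from $\theta/\lambda=(1-\tilde y)^{-1}+O(1/\lambda)$.
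\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th2} and \ref{th3}]
Since $\sigma_i$ is bounded away from zero and infinity, Theorem~\ref{th2} is the case $r=1$ of Theorem~\ref{th3}. We prove the latter.

\emph{Step 1: reduction to a quadratic form.} We show, without using \eqref{L}, that for $1\le h\le r$,
\begin{equation}\label{rep}
\sqrt p\,\delta_{s+h}=\mu_h(R_n)+o_p(1),\qquad R_n=\sqrt p\Big(\frac{\eta\eta^\top}T-\frac{\xi P\xi^\top}{n-m}\Big).
\end{equation}
By Lemma~\ref{lem1}, both fractions equal $I_r+O_p(n^{-1/2})$, so $R_n$ is tight.

Fix $\tau\in\mathbb R$ and take $t=\tau/\sqrt p$. By \eqref{key} and Assumption~\ref{A3}, with probability tending to one the $\bar K_{jj}$ with $j\notin J$ are bounded away from zero, and exactly $s$ of them are negative. Since $\|\Xi\|=o_p(1)$, the block $K_{J^cJ^c}$ likewise has a bounded inverse and $s$ negative eigenvalues. The block $K_{JJ^c}=\Xi_{JJ^c}$ has at most $rq$ entries, so its squared norm is $O_p(q/n)=o_p(n^{-1/2})$. Taking the Schur complement of $K_{J^cJ^c}$ gives
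\begin{equation}\label{second}
\Neg(K)=s+\Neg\big(\bar K_{JJ}+\Xi_{JJ}+o_p(n^{-1/2})\big).
\end{equation}
By \eqref{input}, $\sqrt p\,\bar K_{JJ}=(1-y)\tau I_r+o_p(1)$. In the centered form $\Xi_{JJ}$, replace $Q$ by $\diag(P,-I_T)$. By Lemma~\ref{lem1} and \eqref{input}, each entry changes by a term with conditional mean zero and variance $o(1/n)$. Thus
\[
\sqrt p\,\Xi_{JJ}=\sqrt p\,\frac{n-m}n\Big(\frac{\xi P\xi^\top}{n-m}-I_r\Big)-\sqrt p\,\frac\lambda x\Big(\frac{\eta\eta^\top}T-I_r\Big)+o_p(1)=-(1-y)R_n+o_p(1).
\]
So \eqref{second} reads $\Neg(K)=s+\Neg(\tau I_r-R_n+o_p(1))$. By \eqref{count} and Weyl's inequality, with probability tending to one,
\[
\sqrt p\,\delta_{s+h}>\tau\iff\mu_h(R_n)+o_p(1)>\tau .
\]
Apply this to the finitely many multiples $\tau$ of $\epsilon$ in $[-M-2\epsilon,M+2\epsilon]$. Outside an event of vanishing probability, $|\mu_h(R_n)|\le M$ then implies $|\sqrt p\,\delta_{s+h}-\mu_h(R_n)|\le2\epsilon$. Tightness gives \eqref{rep}.

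\emph{Step 2: sufficiency of \eqref{L}.} Arguing along subsequences, we may assume that the covariances \eqref{cov} converge, and let $R$ have the limiting law. For a fixed symmetric $r\times r$ matrix $\Gamma$,
\[
\tr(\Gamma R_n)=\sum_{k,l}B_{kl}\,v_k^\top\Gamma v_l,\qquad B=\sqrt p\,\diag\Big(-\frac P{n-m},\frac{I_T}T\Big).
\]
The matrix $B$ is independent of the $v_k$, with $\tr B=0$ and $\|B\|\le Cn^{-1/2}$. We have $\|B\|_F^2\to c+y/(1-y)$, and $\sum_kB_{kk}^2\to c+y$ in probability by Lemma~\ref{lem3}(iii). Given $B$, the form therefore has mean zero and variance
\begin{equation}\label{variance}
\var(v^\top\Gamma v)\sum_kB_{kk}^2+2\tr(\Gamma^2)\sum_{k\ne l}B_{kl}^2=(y+c)\var(v^\top\Gamma v)+\frac{2y^2}{1-y}\tr(\Gamma^2)+o_p(1).
\end{equation}
By \eqref{cov}, this tends to $\var\tr(\Gamma R)$. Under \eqref{L}, Lemma~\ref{lem4} applied conditionally on $B$ gives $\tr(\Gamma R_n)\xrightarrow{d}\tr(\Gamma R)$. Hence $R_n\xrightarrow{d}R$, and \eqref{rep} yields the asserted limit.

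\emph{Step 3: necessity of \eqref{L}.} Work along the same subsequences and suppose that the limit holds. Then $\tr R_n\xrightarrow{d}\tr R$ by \eqref{rep}. The second moments converge too, by \eqref{variance} and bounded convergence. So $(\tr R_n)^2$ is uniformly integrable, and hence so is the square of
\[
A_n=\E(\tr R_n\mid Y)=\frac{\sqrt p}T\sum_{k>n}(|v_k|^2-r).
\]
The variables $A_n$ and $\tr R_n-A_n$ are independent and tight. By Cram\'er's theorem, independent summands of a normal variable are normal. Thus every subsequential limit of $A_n$ is centered normal with variance $\lim\E A_n^2$. Feller's converse to the Lindeberg CLT now gives the Lindeberg condition for the summands of $A_n$; if the limiting variance is zero, that condition is trivial. It is equivalent to \eqref{L}.
\end{proof}

\section{Some technical lemmas}\label{sec4}

Assumptions \ref{A1} and \ref{A2} are in force. The first two lemmas collect standard facts.

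\begin{lemma}\label{lem1}
Let $(w_k,w_k')$ be independent pairs of centered random vectors with $\E|w_k|^4\le M$ and $\E|w_k'|^4\le M$. For nonrandom real $\alpha_k$ and $B_{kl}$,
\[
\E\Big|\sum_k\alpha_kw_k\Big|^4\le3M\Big(\sum_k\alpha_k^2\Big)^2,\qquad\var\Big(\sum_{k,l}B_{kl}\,w_k^\top w_l'\Big)\le2M\|B\|_F^2 .
\]
\end{lemma}

\begin{proof}
In the expansion of the fourth power, only terms whose indices are equal in pairs survive. In the second sum, each $w_k^\top w_l'$ has variance at most $M$, and is uncorrelated with all the other terms except possibly $w_l^\top w_k'$.
\end{proof}

Let $g_1,\ldots,g_N$ be the columns of $(Z_2,Y_2)$, and put $S=Z_2Z_2^\top/n$.

\begin{lemma}\label{lem2}
The matrix $S_2$ is positive definite with probability tending to one. For some constant $\epsilon_0>0$, the probability of
\[
\Omega=\big\{S-g_kg_k^\top/n\succeq\epsilon_0I_m\text{ for all }k\le n\big\}\cap\big\{\|Y_2\|^2\le T\sqrt\lambda\big\}
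\]
also tends to one.
\end{lemma}

\begin{proof}
Lata{\l}a \cite{La} proved that a matrix $X$ with independent centered entries satisfies
\[
\E\|X\|\le C\Big\{\max_j\Big(\sum_k\E X_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\E X_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\E X_{jk}^4\Big)^{1/4}\Big\}.
\]
So $\|Y_2\|^2/T=O_p(1)$, which settles the second event in $\Omega$.

For the first we use the Bai--Yin limit $\mu_p(S_2)\to e:=(1-\sqrt y)^2$ in probability. As the rows may have different laws, we take it from \cite[Theorem 1.5]{CT}. That theorem gives $\liminf\E\mu_p(S_2)\ge e$ for i.i.d.\ centered isotropic columns $z$ under two conditions. The variables $(u^\top z)^2$, $|u|=1$, must be uniformly integrable. Also, $\Pr\{|\Pi z|^2\ge d+o(d)\}$ must tend to zero as $d\to\infty$, uniformly over dimensions and orthogonal projections $\Pi$ of rank $d$. Both follow from Lemma~\ref{lem1}, with $d^{3/4}$ as the $o(d)$ term. The Marchenko--Pastur law for independent entries \cite[Theorem 3.10]{BS} gives $(\mu_p(S_2)-e)_+\to0$ in probability. This also holds in mean, since $\mu_p(S_2)\le(S_2)_{11}$ is bounded in $L^2$. Hence $\E|\mu_p(S_2)-e|\to0$.

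Now fix an integer $\ell$ with $y<1-1/\ell$, and split the columns of $Z_2$ into $\ell$ nearly equal groups. Deleting one group leaves a matrix with limiting aspect ratio below one, to which the Bai--Yin limit applies. Every column lies in some group, so a union bound over the $\ell$ groups finishes the proof.
\end{proof}

The next lemma identifies the centering. We write $X=O_1(\alpha_n)$ if $\E(|X|\mid\Omega)=O(\alpha_n)$.

\begin{lemma}\label{lem3}
Let $x=\theta(1+t)$ be nonrandom, with $x/\lambda$ bounded away from zero and infinity.
\begin{enumerate}
\item[(i)] On $\Omega$, $H$ is positive definite for large $n$, and $\|Q-\diag(P,-I_T)\|\to0$ uniformly. In particular, $a\to1-y$ and $b\to1$ uniformly on $\Omega$.
\item[(ii)] $\lambda b/(\theta a)=1+O_1\big((n^{-1/2}+|t|)/\lambda\big)$.
\item[(iii)] $n^{-1}\sum_kP_{kk}^2\to(1-y)^2$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
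(i) Call the two blocks of $W$ $W_1$ and $W_2$. On $\Omega$ we have $\|W_2\|^2\le\sqrt\lambda/x\to0$ and $S\succeq\epsilon_0I_m$, so $(1-o(1))S\preceq H\preceq S$. Since $W_1^\top S^{-1}W_1=I_n-P$, it follows that $W_1^\top H^{-1}W_1=I_n-P+o(1)$ in norm. The other blocks of $W^\top H^{-1}W$ tend to zero, because $\|H^{-1/2}W_1\|=O(1)$ and $\|H^{-1/2}W_2\|=o(1)$.

(ii) Write $H=\sum_k\omega_kg_kg_k^\top$, where $\omega_k=1/n$ for $k\le n$ and $\omega_k=-1/(xT)$ for $k>n$. Put
\[
H_k=H-\omega_kg_kg_k^\top,\qquad d_k=1-\omega_kg_k^\top H^{-1}g_k,\qquad\gamma=\tr H^{-1}.
\]
The $d_k$ are the diagonal entries of $I_\pm Q$. They are bounded on $\Omega$, and their averages over $k\le n$ and over $k>n$ are $a$ and $b$.

For large $n$, $\Omega$ is contained in the event $\{H_k\succeq\epsilon_0I_m/2\}$, and $H_k$ is independent of $g_k$. Applying Lemma~\ref{lem1} given $H_k$ on that event, we get $g_k^\top H_k^{-1}g_k=\tr H_k^{-1}+O_1(\sqrt n)$. On $\Omega$, the matrix $H_k^{-1}-H^{-1}$ has rank at most one and bounded norm, so $\tr H_k^{-1}=\gamma+O(1)$. The Sherman--Morrison identity $d_k(1+\omega_kg_k^\top H_k^{-1}g_k)=1$ now gives, uniformly in $k$,
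\begin{equation}\label{loo}
(1-d_k)/\omega_k=\gamma d_k+O_1(\sqrt n).
\end{equation}
Averaging over each of the two samples,
\begin{equation}\label{avg}
n(1-a)=\gamma a+O_1(\sqrt n),\qquad xT(b-1)=\gamma b+O_1(\sqrt n).
\end{equation}
We also have the exact relation $n(1-a)-T(b-1)=\sum_k(1-d_k)=\tr(H^{-1}H)=m$. Put $\beta=T(b-1)/m$, which is $o(1)$ on $\Omega$. Then $n(1-a)=m(1+\beta)$ and
\[
\frac ba=\psi(\beta),\qquad\text{where}\quad\psi(u)=\frac{1+\tilde cu}{1-\tilde y-\tilde yu}.
\]
Let $f(u)=(1+u)\psi(u)$. Eliminating $\gamma$ from \eqref{avg} gives
\[
x\beta=f(\beta)+O_1(n^{-1/2}).
\]
With $\beta_0=1/(\lambda-1)$, definition \eqref{theta} says that $\theta=\lambda\psi(\beta_0)$. Hence $x\beta_0=(1+t)f(\beta_0)$. Both $f$ and $\psi$ are bounded and Lipschitz near zero, uniformly in $n$. Subtracting,
\[
x|\beta-\beta_0|\le C|\beta-\beta_0|+C|t|+O_1(n^{-1/2}).
\]
Since $x\to\infty$, we obtain $\beta-\beta_0=O_1((n^{-1/2}+|t|)/\lambda)$. This proves (ii), because $\lambda b/(\theta a)=\psi(\beta)/\psi(\beta_0)$.

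(iii) As $\gamma>0$, \eqref{loo} gives $d_k=(1+\gamma/n)^{-1}+O_1(n^{-1/2})$ for $k\le n$. The main term does not depend on $k$, so $d_k=a+O_1(n^{-1/2})$. By (i), $P_{kk}=1-y+o(1)+O_1(n^{-1/2})$ uniformly in $k$. Since $0\le P_{kk}\le1$, the claim follows.
\end{proof}

\begin{remark}\label{rem:centre}
Two centerings are offered in \cite{XZZ}. Their equation (2.10), written with the Stieltjes transform of the Wachter law, is solved by \eqref{theta}; see \cite[equation (3.11)]{WY}. Their equation (2.6), for a root $x$ of order $\lambda$, is $\E(xa-\lambda b)=0$ in our notation. This expectation has to be restricted to an event that keeps $H$ away from singularity: for Gaussian data, $a$ and $b$ are not integrable. We therefore take it given $\Omega$; any subevent with probability tending to one serves equally well. By Lemma~\ref{lem3}(ii),
\[
xa-\lambda b=\theta a\big\{t+O_1\big((n^{-1/2}+|t|)/\lambda\big)\big\}.
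\]
So every such root has $x/\theta-1=t=O(n^{-1/2}/\lambda)=o(n^{-1/2})$, and all three theorems hold with it in place of $\theta$.
\end{remark}

The last lemma is a form of the CLT of Bai and Yao \cite{BY}. We prove it because the law of $v$ varies with $n$.

\begin{lemma}\label{lem4}
Assume \eqref{L}, fix a symmetric $r\times r$ matrix $\Gamma$, and put $X=\sum_{k,l}B_{kl}v_k^\top\Gamma v_l-\tr B\tr\Gamma$. Then $\E e^{\mathrm iX}-e^{-\var(X)/2}\to0$, uniformly over nonrandom symmetric $N\times N$ matrices $B$ with $\|B\|\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\|B\|_F=O(1)$, so $\var(X)$ is bounded. It suffices to treat a sequence of matrices along which $\var(X)$ has a positive limit. Put $\chi(v)=v^\top\Gamma v-\tr\Gamma$. Then $X$ is the sum of the martingale differences
\[
\zeta_k=B_{kk}\chi(v_k)+2v_k^\top\Gamma w_k,\qquad w_k=\sum_{l<k}B_{kl}v_l .
\]
By the martingale CLT \cite[Theorem 35.12]{Bi}, it is enough that the $\zeta_k$ satisfy the Lindeberg condition and that their conditional variances sum to $\var(X)+o_p(1)$.

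The terms $B_{kk}\chi(v_k)$ satisfy the Lindeberg condition by \eqref{L}. So do the terms $2v_k^\top\Gamma w_k$, since Lemma~\ref{lem1} bounds their fourth moments by $C\|B\|^4=O(n^{-2})$. Hence the $\zeta_k$ satisfy it.

Let $L$ be the strictly lower triangular part of $B$, and $\alpha$ the vector of its diagonal entries $B_{kk}$. The sum of the conditional variances is
\[
\E\chi(v)^2\,|\alpha|^2+4\,\E\{\chi(v)v\}^\top\Gamma\sum_l(L^\top\alpha)_l\,v_l+4\sum_{k,l}(L^\top L)_{kl}\,v_k^\top\Gamma^2v_l .
\]
Its mean is $\var(X)$. By Lemma~\ref{lem1}, its variance is at most $C(|L^\top\alpha|^2+\|L^\top L\|_F^2)\le C\|L\|^2$. To bound $\|L\|$ we use the classical dyadic argument for triangular truncation (cf.\ \cite{KP}). Halving the index set writes $L$ as a rectangular block of $B$ plus a direct sum of two triangular parts of half the size. By induction, $\|L\|\le\lceil\log_2N\rceil\,\|B\|\to0$.
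\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{BY} Z. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 447--474.

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and M. Ma\"ida. Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. \emph{Electron. J. Probab.} 16 (2011), 1621--1662.

\bibitem{Bi} P. Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.

\bibitem{CHP} T. T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48 (2020), 1255--1280.

\bibitem{CDF} M. Capitaine, C. Donati-Martin and D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.} 37 (2009), 1--47.

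\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170 (2018), 847--889. Numbering as in arXiv:1509.02231.

\bibitem{DJO} P. Dharmawansa, I. M. Johnstone and A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875, 2014.

\bibitem{Ha} E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. \emph{Linear Algebra Appl.} 1 (1968), 73--81.

\bibitem{JHBL} D. Jiang, Z. Hou, Z. Bai and R. Li. Invariance principle and CLT for the spiked eigenvalues of large-dimensional Fisher matrices and applications. \emph{Statist. Sinica} 35 (2025), 2325--2357.

\bibitem{JY} I. M. Johnstone and J. Yang. Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. arXiv:1810.10427, 2018.

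\bibitem{KY} A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. \emph{Ann. Probab.} 42 (2014), 1980--2031.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34 (1970), 43--68.

\bibitem{La} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133 (2005), 1273--1282.

\bibitem{WY} Q. Wang and J. Yao. Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. \emph{Ann. Statist.} 45 (2017), 415--460. Numbering as in arXiv:1504.05087.

\bibitem{XZZ} J. Xie, Y. Zeng and L. Zhu. Limiting laws for extreme eigenvalues of large-dimensional spiked Fisher matrices with a divergent number of spikes. \emph{J. Multivariate Anal.} 184 (2021), 104742. All statements and numbers cited here refer to arXiv:2009.10285.

\end{thebibliography}

\end{document}
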